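# A SHORT PROOF OF LAWLER'S LINEARIZATION OF THE QUADRATIC ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of Lawler's theorem that the quadratic assignment problem is equivalent to a certain zero-one linear program. One linking constraint of the program says that a set is contained in a second set, and the other says that the two sets have the same size. Both directions of the equivalence follow at once. The argument is then extended to cost functions of any degree. It also shows that the assignment variables need only be nonnegative, provided that the product variables are integers.

## 1. Introduction

In the *quadratic assignment problem*, one is given a positive integer $n$ and real numbers $c_{ijpq}$ $(i,j,p,q=1,\dots,n)$, and seeks an $n\times n$ matrix $X=\|x_{ij}\|$ that will

$$\text{minimize}\quad \sum_{ij}\sum_{pq}c_{ijpq}\,x_{ij}x_{pq} \tag{1}$$

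$$\text{subject to}\quad \sum_j x_{ij}=1\qquad (i=1,\dots,n), \tag{2}$$

$$\sum_i x_{ij}=1\qquad (j=1,\dots,n), \tag{3}$$

$$x_{ij}\in\{0,1\}\qquad (i,j=1,\dots,n). \tag{4}$$

Call this problem $Q$. Its feasible solutions are the permutation matrices. Koopmans and Beckmann [5] introduced a special case as a model of plant location. The general form is due to Lawler [6], who proved that it is equivalent to an integer linear program. The aim here is to simplify that proof. The only fact needed is that a finite set has exactly one subset of its own size, namely itself.

Section 2 recalls Lawler's program, his proof, and related work. Section 3 gives the shorter proof, and Section 4 compares the two. The last section treats problems of higher degree.

To save subscripts, a position $(i,j)$ of $X$ will be called a *cell* and denoted by a single letter. Thus if $a=(i,j)$ and $b=(p,q)$, then $x_a=x_{ij}$ and $c_{ab}=c_{ijpq}$. Pairs $(a,b)$ are ordered, and $a=b$ is allowed. The size of a set $S$ is written $|S|$.

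## 2. The Lawler Formulation

Lawler [6, Section 5] adjoins to $X$ an array $Y=\|y_{ab}\|$, with one variable for each pair of cells. His problem $L$ is to

$$\text{minimize}\quad \sum_{ab}c_{ab}\,y_{ab} \tag{5}$$

subject to (2), (3), (4), and

$$\sum_{ab}y_{ab}=n^2, \tag{6}$$

$$x_a+x_b-2y_{ab}\ge 0\qquad\text{for all }a,b, \tag{7}$$

$$y_{ab}\in\{0,1\}\qquad\text{for all }a,b. \tag{8}$$

His proof of equivalence first notes that, by (7), $y_{ab}=1$ forces $x_a=x_b=1$. The reverse implication then takes four steps.

1. Name the column in which each row of $X$ has its 1.
2. Group the variables of $Y$ according to pairs of rows $i,p$, and show for each group that
$$\sum_{jq}y_{ijpq}\le 1. \tag{9}$$
3. Determine when (9) is an equality.
4. Add the $n^2$ inequalities (9) and compare the result with (6).

This shows that $X$ admits at most one $Y$. The easy check that $y_{ab}=x_ax_b$ does satisfy the constraints is left to the reader.

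Related arguments occur for other linearizations. The method associated with Fortet [3] and Watters [10] uses (7) together with the inequalities $y_{ab}\ge x_a+x_b-1$, which are absent from $L$. Frieze and Yadegar [4], Liberti [7], and Mallach [8] instead use equations obtained by multiplying constraints by variables. Mallach [8, Theorem 3] argues that a product variable cannot fall short of its intended value, since another would then have to exceed its own. Punnen and Kaur [9, Theorem 2] reason similarly about aggregated inequalities. The principle that upper bounds and a prescribed total can force equality is therefore well established, and it is already present in Lawler's proof.

## 3. The Equivalence

**Theorem 1** (Lawler)**:** For every $n$ and every choice of cost coefficients, the map $(X,Y)\mapsto X$ is a cost-preserving bijection from the feasible solutions of $L$ onto those of $Q$.

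*Proof:* Both problems require $X$ to be a permutation matrix. Fix one, and let $S$ be the set of the $n$ cells where $x_a=1$. For any zero-one array $Y$, let $R$ be the set of pairs where $y_{ab}=1$. Then

$$(7)\iff R\subseteq S\times S,\qquad\qquad (6)\iff |R|=|S\times S|.$$

So $(X,Y)$ is feasible if and only if $R=S\times S$, that is, $y_{ab}=x_ax_b$ for all $a,b$. For this one $Y$, the costs (1) and (5) agree term by term. Q.E.D.

## 4. Comparison of the Proofs

Each of the two displayed equivalences merely restates a constraint. Inequality (7) holds automatically when $y_{ab}=0$, and reads $x_a=x_b=1$ when $y_{ab}=1$. Equation (6) has $|R|$ on its left side and $n^2=|S\times S|$ on its right.

The proof keeps Lawler's opening observation and replaces his four further steps by the single count $|S\times S|=n^2$. It needs no indexing of the permutation, no grouping of the variables, and no intermediate inequality or analysis of its equality case. Since every step is reversible, the existence of $Y$ is proved together with its uniqueness.¹

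It also uses less about $X$. Lawler's argument depends on each row containing a single 1, whereas the count depends only on there being $n$ ones in all. The next example shows that (9) has really been eliminated, and is not being used tacitly.

*Example 1:* Let $n=2$, list the cells in the order $11,12,21,22$, and take the following matrix $X$, which is not a permutation matrix. A zero-one array $Y$ satisfies (7) exactly when it vanishes outside the starred positions:

$$X=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad
Y=\begin{bmatrix}*&*&0&0\\ *&*&0&0\\0&0&0&0\\0&0&0&0\end{bmatrix}.$$

Equation (6) calls for four ones, so every star is a 1, just as in Section 3. But (9) is false, since its left side equals 4 for $i=p=1$.

¹ The relation $R=S\times S$ expresses, in terms of sets, Lawler's remark that $Y$ is the Kronecker square of $X$. He makes that remark after proving the theorem [6, Section 6]. His is the simplest earlier proof of this theorem that I know. I have not been able to compare the accounts in the monographs [1, 2], and an argument as elementary as the present one may well have been noticed by others.

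## 5. Problems of Higher Degree

Lawler [6, Section 8] also considers assignment problems whose cost has degree $N$:

$$\sum_{t=(a_1,\dots,a_N)}c_t\,x_{a_1}\cdots x_{a_N}. \tag{10}$$

The count extends to these problems, with $S^N$ in place of $S\times S$. It does so under weaker conditions on the variables.

**Theorem 2:** Let $A$ be a finite set, and let $n$ and $N$ be positive integers. Let $x_a$ $(a\in A)$ be real numbers in $[0,1]$ with sum $n$, and let $y_t$ $(t\in A^N)$ be integers of any sign. Then the constraints

$$\sum_t y_t=n^N, \tag{11}$$

$$x_{a_1}+\dots+x_{a_N}-Ny_t\ge 0\qquad\text{for all }t=(a_1,\dots,a_N) \tag{12}$$

hold if and only if every $x_a$ is 0 or 1 and $y_t=x_{a_1}\cdots x_{a_N}$ for every $t$.

*Proof:* Let $S=\{a\mid x_a=1\}$. Then $|S|\le n$, with equality exactly when every $x_a$ is 0 or 1. The mean of $x_{a_1},\dots,x_{a_N}$ is 1 if $t\in S^N$, and lies in $[0,1)$ otherwise. Since $y_t$ is an integer, (12) is equivalent to the bounds

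$$y_t\le 1\quad (t\in S^N),\qquad\qquad y_t\le 0\quad (t\notin S^N).$$

Under these bounds,

$$\sum_t y_t\le |S|^N\le n^N.$$

Hence (11) and (12) hold together exactly when $|S|=n$ and every $y_t$ equals its bound. This is the stated condition. Q.E.D.

Now let $A$ be the set of cells. A nonnegative matrix satisfying (2) and (3) has entries in $[0,1]$ with sum $n$. Minimizing (10) over permutation matrices is therefore equivalent, in the sense of Theorem 1, to minimizing $\sum_t c_ty_t$ subject to (2), (3), (11), and (12), with $X$ nonnegative and $Y$ integral.

In particular, the feasible set of $L$ is unchanged if (4) is weakened to $x_a\ge0$ and, at the same time, (8) is weakened to the requirement that each $y_{ab}$ be an integer. For $n\ge2$, the integrality of $Y$ cannot be dropped from $L$, even if (4) is kept.

*Example 2:* Let $n\ge2$, let $c_{aa}=1$ for all $a$, and let $c_{ab}=0$ for $a\ne b$. Every feasible solution of $Q$ has cost $n$. Given a permutation matrix $X$, put

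$$y_{ab}=\frac{x_a+x_b}{2n}.$$

These numbers lie in $[0,1]$ and satisfy (7). Their sum is $2n^3/(2n)=n^2$, so they also satisfy (6). Yet their cost is $\sum_a x_a/n=1$, which is less than $n$.
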